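# Exact and Instance-Optimal AUC Regret of Bagged Regularized Nearest Neighbors for Anomaly Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unsupervised anomaly detection when the data have a Lipschitz density $f$ on $[0,1]^d$ and the anomalies are uniform. Cai, Yang, Ma and Hang proved that their algorithm BRDAD has AUC regret $O(n^{-1/(d+2)}(\log n)^{(d+3)/(d+2)})$. We first show that its true order is $(\log n/n)^{1/(d+2)}$ and compute the limiting constant for every $f$. The constant is an integral over the boundary of the cube. We then remove this boundary term by replacing distances with volumes. With high probability, the resulting algorithm has regret $O(\epsilon_nQ_f(\epsilon_n))$, where $\epsilon_n=n^{-1/(d+2)}$ and $Q_f(t)$ is the measure of the pairs of points whose densities differ by at most $t$. We prove a matching local minimax lower bound at every density and in every dimension. For $d\ge2$ and almost every Lipschitz density, the regret is $O(n^{-2/(d+2)})$, so the exponent doubles without additional smoothness. These guarantees hold for any number of bags from $1$ to $n^{2/(d+2)}$.

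**Keywords:** anomaly detection, AUC regret, nearest neighbors, bagging, boundary bias, local minimax rates

## 1 Introduction

Unsupervised anomaly detection asks for a ranking of observations by how unusual they are, learned without labels. Distances to nearest neighbors are a standard score for this task (Ramaswamy et al., 2000; Gu et al., 2019). When the anomalies are uniformly distributed, the ideal score orders points by their density (Steinwart et al., 2005). A learned score is then judged by its AUC regret, the area under the ROC curve that it loses against the ideal one.

The available bounds on this regret fall into three groups. The first concerns *bagged regularized $k$-distances for anomaly detection* (BRDAD), which learns the weights of the neighbors from a convex program. For Lipschitz densities and $B\asymp n^{1/(d+2)}(\log n)^{(d+1)/(d+2)}$ bags, Cai et al. (2025, Theorem 3) bound its regret by a multiple of
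$$n^{-1/(d+2)}(\log n)^{(d+3)/(d+2)}\tag{1}$$
with probability $1-4/n^2$. The second group passes through density estimation. The $L_1$ bound of Zhao and Lai (2022) and the usual comparison of regret with $L_1$ error (Agarwal, 2014) give expected regret $O(n^{-1/(d+2)})$ for a tuned $k$-distance. The third group comes from supervised ranking, where faster rates hold under a low-noise assumption and lower bounds are known in a special case (Clémençon and Robbiano, 2011; Robbiano, 2013). These results determine neither the actual regret of BRDAD nor the best possible regret near a given density.

In this paper, we determine both under the assumptions of Cai et al. Our contributions are the following.

*(i)* We replace (1) by the sharp order $(\log n/n)^{1/(d+2)}$ and find the exact limiting constant. The result covers the original choice of $B$ and also the values $B=1,5,10$ used in the benchmark comparison of Cai et al.

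*(ii)* We analyze a modification, *bagged regularized $k$-volumes for anomaly detection* (BRVAD). We identify the local minimax regret at every Lipschitz density up to a constant factor, and show that BRVAD attains it.

*(iii)* For $d\ge2$ and almost every Lipschitz density, we show that BRVAD has regret $O(n^{-2/(d+2)})$, whereas BRDAD has regret of exact order $(\log n/n)^{1/(d+2)}$.

Section 2 describes the two algorithms. Section 3 states the theorems and compares them with earlier work. Section 4 gives the error and complexity analysis. Section 5 contains the proofs, and Section 6 concludes.

## 2 Methodology

Section 2.1 fixes the model, Section 2.2 recalls BRDAD, and Section 2.3 defines BRVAD.

### 2.1 Preliminaries

Let $\mathcal X=[0,1]^d$, let $\mu$ be Lebesgue measure, and let $|\cdot|$ be the Euclidean norm. We write $\mathbb B(x,r)$ for a closed ball, $V_d$ for the volume of the unit ball, and $\mathcal W_s$ for the probability simplex in $\mathbb R^s$. Unmarked integrals are over $\mathcal X$. Put $v(x,r):=\mu(\mathbb B(x,r)\cap\mathcal X)$. For $x\in\mathcal X$ and $r\le\sqrt d$, this intersection contains $x+(r/\sqrt d)(\mathcal X-x)$, so
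$$(r/\sqrt d)^d\le v(x,r)\le V_dr^d.\tag{2}$$

**Assumption 1.** The data $X_1,\dots,X_n$ are i.i.d. from $\mathrm P=(1-\Pi)\mathrm P_0+\Pi\mathrm P_1$, where $\Pi\in(0,1)$ and $\mathrm P_1$ is uniform on $\mathcal X$. The law $\mathrm P$ is supported on $\mathcal X$ and has an $L$-Lipschitz density $f$ there, with $L>0$.

Equivalently, $f$ belongs to the class $\mathcal F(\Pi,L)$ of $L$-Lipschitz densities on $\mathcal X$ with $f\ge\Pi$. Such densities satisfy $f\le\bar c:=1+L\sqrt d$. Hence Assumption 1 is equivalent to Assumptions 1 and 2 of Cai et al. taken together.

Unless stated otherwise, the positive constants $c,C$ and the meaning of "large $n$" depend only on $(d,\Pi,L)$. We set $\epsilon_n:=n^{-1/(d+2)}$.

### 2.2 Bagged Regularized $k$-Distances for Anomaly Detection

As in Cai et al., let $n=2Bs$ and split the data at random into samples $D^b,\widetilde D^b$, $b=1,\dots,B$, each of size $s$. Let $R^b_i(x)$ and $\widetilde R^b_i(x)$ be the distances from $x$ to its $i$-th nearest point of $D^b$ and of $\widetilde D^b$. Set $\overline R^b_i:=s^{-1}\sum_{X\in D^b}R_i^b(X)$, so that $\overline R_1^b=0$.

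For a penalty level $\ell\in[1,\log n]$, *surrogate risk minimization* (SRM) selects
$$w^b:=\operatorname*{arg\,min}_{w\in\mathcal W_s}\ \sqrt{\ell/B}\,|w|+\sum_{i=1}^sw_i\overline R_i^b.\tag{3}$$
BRDAD takes $\ell=\log s$ and uses the score
$$R_n(x):=\frac1B\sum_{b=1}^B\sum_{i=1}^sw_i^b\widetilde R_i^b(x).$$

### 2.3 Bagged Regularized $k$-Volumes for Anomaly Detection

A ball centered near $\partial\mathcal X$ lies partly outside the cube, which makes its center look more isolated than it is. Counting only the volume inside the support is a known remedy in density estimation (Sricharan et al., 2010; Zhao and Lai, 2022). With the weights (3), define
$$S_n^\ell(x):=\frac1B\sum_{b=1}^B\sum_{i=1}^sw_i^b\,v\big(x,\widetilde R_i^b(x)\big)^{1/d},\qquad S_n:=S_n^1.\tag{4}$$

> **Algorithm 1 (BRVAD).**
> 1. Split the data into $D^b,\widetilde D^b$, $b=1,\dots,B$.
> 2. For each $b$, solve (3) on $D^b$ with $\ell=1$.
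> 3. Compute $S_n$ by (4) and report the points with the largest scores.

Like BRDAD, the algorithm does not use $L$ or $\Pi$, and no number of neighbors is specified.

## 3 Theoretical Results

Section 3.1 introduces the quantity that governs the regret. Sections 3.2 and 3.3 treat the two algorithms, and Section 3.4 discusses related results.

### 3.1 AUC Regret and Near Ties

For a score $r:\mathcal X\to\mathbb R$, put
$$m_r(x,y):=\mathbf 1\{r(x)>r(y)\}+\tfrac12\mathbf 1\{r(x)=r(y)\}.$$
Let $f_0=(f-\Pi)/(1-\Pi)$ be the density of $\mathrm P_0$. Then $1-\mathrm{AUC}(r)=\iint f_0(x)m_r(x,y)\,dx\,dy$.

Write $f_0(x)=f_0(x)\wedge f_0(y)+(f_0(x)-f_0(y))_+$. The first summand contributes the same amount for every $r$, since $m_r(x,y)+m_r(y,x)=1$. The second contributes zero for $r=-f$. We obtain the standard identity (cf. Clémençon et al., 2008)
$$\mathrm{Reg}_f(r):=\sup_{r'}\mathrm{AUC}(r')-\mathrm{AUC}(r)=\frac1{1-\Pi}\iint\big(f(x)-f(y)\big)_+m_r(x,y)\,dx\,dy.\tag{5}$$
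The *near-tie function* of $f$ is
$$Q_f(t):=\iint\mathbf 1\{|f(x)-f(y)|\le t\}\,dx\,dy.$$
Proposition 7 shows that $ct\le Q_f(t)\le1$ for $0<t\le1$.

### 3.2 Convergence Rates of BRDAD

For $u,t\ge0$, let $\varrho(u,t)$ be the radius $\varrho$ for which $\{y\in\mathbb B(0,\varrho):y_1\ge-t\}$ has volume $V_du$. Define
$$\kappa(t):=\Big(\frac{(d+1)(d+2)}{d}\int_0^1(1-u^{1/d})\,\varrho(u,t)\,du\Big)^{-d}.$$
For $u>0$, the radius $\varrho(u,t)$ starts at $(2u)^{1/d}$, decreases strictly until $t=u^{1/d}$, and then equals $u^{1/d}$. Thus $\kappa$ increases strictly from $1/2$ to $1$ on $[0,1]$ and equals $1$ afterwards. For example, $\kappa(t)=1/(1+(1-t)_+^3)$ when $d=1$. This is the factor by which BRDAD underestimates the density at rescaled depth $t$ from a face.

Set
$$I_f:=\int f^{1-1/d},\qquad a_f:=\Big(\frac{(d+1)(d+2)}{V_dI_f^2}\Big)^{1/(d+2)},$$
$$\mathfrak C_f:=\frac{a_f}{1-\Pi}\int_{\partial\mathcal X}\int_0^1\int_{\mathcal X}\frac{f(z)-f(y)}{f(z)^{1/d}}\,\mathbf 1\{\kappa(t)f(z)<f(y)<f(z)\}\,dy\,dt\,dz.$$
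Here $dz$ is surface measure, or counting measure if $d=1$.

**Theorem 1.** *Let Assumption 1 hold and let $1\le B\le n^{2/(d+2)}/\log n$. There is a sequence $\delta_n\to0$, which may depend on $f$, such that for large $n$, with probability at least $1-n^{-2}$,*
$$\mathrm{Reg}_f(R_n)\le C\Big(\frac{\log n}{n}\Big)^{1/(d+2)}\quad\text{and}\quad\Big|\Big(\frac{n}{\log s}\Big)^{1/(d+2)}\mathrm{Reg}_f(R_n)-\mathfrak C_f\Big|\le\delta_n.$$
*Moreover, $\mathfrak C_f>0$ if and only if $\max_{\partial\mathcal X}f>\min_{\mathcal X}f$.*

The first inequality improves (1) by a factor of $\log n$ for the unmodified algorithm. Since $\log s\asymp\log n$, the second shows that no further improvement is possible, even at a single nonconstant affine density.

### 3.3 Convergence Rates of BRVAD

**Theorem 2.** *Let Assumption 1 hold and let $1\le B\le n^{2/(d+2)}$. For large $n$,*
$$\mathrm{Reg}_f(S_n)\le C\,\epsilon_n\,Q_f(\epsilon_n)$$
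*holds with probability at least $1-n^{-3}$, and also in expectation. For each fixed $f$, the right-hand side may be replaced by a deterministic sequence that is $o(\epsilon_n)$.*

The next theorem shows that this bound is locally optimal at every density.

**Theorem 3.** *Fix $L'>L$. For $f\in\mathcal F(\Pi,L)$, let*
$$\mathcal N_n(f):=\{g\in\mathcal F(\Pi,L'):\|g-f\|_\infty\le\epsilon_n\}.$$
*There are $c,C,n_0$, depending only on $(d,\Pi,L,L')$, such that for all $n\ge n_0$, all $f\in\mathcal F(\Pi,L)$ and $1\le B\le n^{2/(d+2)}$,*
$$c\,\epsilon_nQ_f(\epsilon_n)\le\inf_{\hat r}\sup_{g\in\mathcal N_n(f)}\mathbb E_g\mathrm{Reg}_g(\hat r)\le\sup_{g\in\mathcal N_n(f)}\mathbb E_g\mathrm{Reg}_g(S_n)\le C\epsilon_nQ_f(\epsilon_n).$$
*The infimum is over all scores computed from $n$ observations, including those that know $f$.*

Local minimax rates therefore lie between $\epsilon_n^2$ and $\epsilon_n$. Taking $f\equiv1$ shows that the minimax rate over the whole class is $\epsilon_n$. Our last theorem shows that the fast end of the range is the typical one.

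**Theorem 4.** *Let $f$ be any Lipschitz function on $\mathcal X$ with integral one, let $x_0$ be the center of $\mathcal X$, and put $f_\xi(x):=f(x)+\langle\xi,x-x_0\rangle$. For Lebesgue-almost every $\xi\in\mathbb R^d$ with $f_\xi\ge\Pi$, we have $\mathfrak C_{f_\xi}>0$, and there is $C_\xi<\infty$ with the following property. If the data have density $f_\xi$ and $1\le B\le n^{2/(d+2)}$, then for all sufficiently large $n$,*
$$\mathrm{Reg}_{f_\xi}(S_n)\le C_\xi\begin{cases}n^{-2/(d+2)},&d\ge2,\\ n^{-2/3}\log n\,(\log\log n)^2,&d=1,\end{cases}$$
*with probability at least $1-n^{-3}$, and also in expectation.*

Thus the exceptional densities meet every translate of one fixed $d$-dimensional space in a null set. This is "almost every" in the sense of Hunt et al. (1992). The admissible $\xi$ include a neighborhood of zero whenever $\min f>\Pi$. A density with a plateau has $Q_f(0)>0$ and local minimax rate $\epsilon_n$, although Theorem 2 still gives $o(\epsilon_n)$ at that density itself.

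### 3.4 Comments and Discussions

**Bounds through density estimation.** The worst-case rate $\epsilon_n$ in expectation already follows from Zhao and Lai (2022), and we do not claim it as new. They also show that the boundary does not affect the $L_1$ rate. Theorems 1 and 4 show that for ranking it typically costs half of the exponent. Their sup-norm bound, inserted in (5), gives regret $O(hQ_f(h))$ with $h=(\log n/n)^{1/(d+2)}$ for a tuned, corrected $k$-NN rule. This exceeds the rate of Theorem 3 by an unbounded factor at every $f$. To avoid that loss with high probability, we prove concentration of a weighted integral of the error.

**Low-noise conditions.** In our notation, Clémençon and Robbiano (2011) and Robbiano (2013) assume
$$\sup_x\mu\{y:|f(y)-f(x)|\le t\}\le Ct^\alpha.$$
In the supervised Lipschitz problem, they obtain expected regret $O(\epsilon_n^{1+\alpha})$. Their condition implies $Q_f(t)\le Ct^\alpha$, so Theorem 2 gives the same rate without labels, and it can give a polynomially faster one.

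For example, let $f=c+c'x_1^p$ with $p>2$. The best exponent is $\alpha=1/p$, whereas $Q_f(t)\asymp\int_0^1\min(u,tu^{1-p})\,du\asymp t^{2/p}$. The optimal local rate is therefore $\epsilon_n^{1+2/p}$.

Pairwise low-noise conditions have also been used as assumptions (Lei and Shi, 2023). In active ranking with a sup-norm ROC criterion, Cheshire and Clémençon (2026) describe the query complexity through near ties, up to logarithmic factors. We know of no earlier lower bound for the AUC regret that is sharp at every density.

**Nearest neighbors.** Samworth (2012) derived exact regret asymptotics for weighted nearest neighbor classifiers. There the leading term comes from the decision boundary, while here it comes from the boundary of the support. Ryu and Kim (2022) showed that many small subsamples, with a bounded number of neighbors in each, can attain optimal rates in other nonparametric problems.

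## 4 Error and Complexity Analysis

This section treats both penalty levels at once. Assume $1\le\ell\le\log n$ and $B\le n^{2/(d+2)}$, and put
$$h:=(\ell/n)^{1/(d+2)},\qquad k:=nh^d/B.$$
Then
$$k\ge1,\qquad k/s=2h^d,\qquad \ell/B=kh^2,\qquad (kB)^{-1/2}\le h,\qquad s\ge n^{1/3}/2.\tag{6}$$
The propositions and lemmas below hold under Assumption 1 for large $n$.

### 4.1 Error Analysis for the Weighted $k$-Volumes

Call $w\in\mathcal W_s$ *$K$-regular* if $w_i\le(K/k)\mathbf 1\{i\le Kk\}$ for all $i$. Let $U_i\sim\mathrm{Beta}(i,s+1-i)$ and $\gamma_i:=\mathbb EU_i^{1/d}$. Using the normalization of Cai et al., set
$$G:=\frac1B\sum_{b,i}w_i^b\gamma_i,\qquad T:=S_n^\ell/G,\qquad \mathcal E(x):=|T(x)-f(x)^{-1/d}|.$$

**Proposition 5.** *If the weights in (4) are replaced by deterministic $K$-regular weights, then $(\mathbb E\,\mathcal E(x)^p)^{1/p}\le Cp^2h$ for all $x\in\mathcal X$ and $p\ge2$. Here $C$ may also depend on $K$.*

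### 4.2 From Pointwise Errors to the AUC Regret

Three further steps lead to the regret bound. The first shows that the learned weights are regular.

**Proposition 6.** *There is $K=K(d,\Pi,L)$ such that, with probability at least $1-n^{-4}$, all the weights (3) are $K$-regular.*

The second relates a smoothed count of near ties to $Q_f$. Let $\omega_h(t):=\min\{t,h^3/t^2\}$, with $\omega_h(0)=0$, and put
$$W(x):=\int\omega_h(|f(x)-f(y)|)\,dy,\qquad\Phi_f(h):=\int W.$$
For a probability measure $\nu$ on $\mathbb R$, write $Q_\nu(t):=(\nu\otimes\nu)\{(u,u'):|u-u'|\le t\}$. Then $Q_f=Q_\nu$ when $\nu$ is the image of $\mu|_{\mathcal X}$ under $f$.

**Proposition 7.**

*(i) $Q_\nu(\lambda t)\le5\lambda Q_\nu(t)$ for all $\nu$, $t>0$ and $\lambda\ge1$. In particular, $Q_f(t)\ge ct$ for $0<t\le1$.*

*(ii) $\Phi_f(h)\le40hQ_f(h)$ and $\|W\|_\infty\le ChQ_f(h)^{1/2}$.*

*(iii) For fixed $f$, $\Phi_f(h)=o(h)$ as $h\to0$.*

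The third step is the concentration bound.

**Proposition 8.** *We have $\mathbb E\,\mathrm{Reg}_f(S_n^\ell)\le C\Phi_f(h)+n^{-4}$. Moreover, with probability at least $1-n^{-3}$,*
$$\mathrm{Reg}_f(S_n^\ell)\le C\Phi_f(h)+Ch^{d+1}Q_f(h)^{1/2}(\log n)^8.$$

### 4.3 Complexity Analysis

The bound (1) uses bags of size $s\asymp(n/\log n)^{(d+1)/(d+2)}$, with about $(n/\log n)^{1/(d+2)}$ neighbors per bag. Theorem 2 permits $s\asymp n^{d/(d+2)}$, and Proposition 6 then leaves $O(1)$ nonzero weights per bag. In the $k$-d tree cost model of Cai et al., each bag costs $O(n^{d/(d+2)}\log n)$ to build and $O(\log n)$ per neighbor query. As in their analysis, the saving is in parallel time.

Computing $v$ for Euclidean balls near a corner is inconvenient. Theorem 2 also holds when neighbors and balls are defined by the maximum norm, for which
$$v(x,r)=\prod_{j=1}^d\big((x_j+r)\wedge1-(x_j-r)\vee0\big).$$
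Indeed, the only facts about the norm used in its proof are the triangle inequality, equivalence to the Euclidean norm, nullity of spheres, and the finite VC dimension of balls.

## 5 Proofs

Sections 5.1 and 5.2 prove the propositions. Sections 5.3 and 5.4 prove the theorems.

### 5.1 Proofs Related to Section 4.1

Here $\|\cdot\|_p$ denotes the $L_p$ norm of a random variable. A version of the first bound below appears in Cai et al.

**Lemma 9.** *For $1\le i\le s$ and $p\ge2$,*
$$\|U_i^{1/d}-\gamma_i\|_p\le Cp\,(i/s)^{1/d}i^{-1/2},\qquad\|U_i^{2/d}\|_p\le Cp^2(i/s)^{2/d},\qquad\gamma_i\ge c(i/s)^{1/d}.$$

**Proof of Lemma 9.** We have $\Pr(U_i\le u)=\Pr(\mathrm{Bin}(s,u)\ge i)$. The Chernoff bounds therefore give
$$\Pr(|sU_i-i|>t)\le2\exp\big(-t^2/(2(i+t))\big).$$
Integrating this tail yields $\|sU_i-i\|_p\le Cp\sqrt i$.

Now $|U_i^{1/d}-(i/s)^{1/d}|\le(i/s)^{1/d-1}|U_i-i/s|$, and centering at the mean at most doubles the norm. This proves the first bound. The second follows from $\|U_i^{2/d}\|_p\le\|U_i\|_{2p}^{2/d}\le(Cpi/s)^{2/d}$. Markov's inequality for the binomial gives $\Pr(U_i\le i/(2s))\le1/2$, which proves the third. ∎

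**Proof of Proposition 5.** Fix $x$ and let $U_i^b:=\mathrm P(\mathbb B(x,\widetilde R_i^b(x)))$. By the probability integral transform, $U_i^b$ has the law of $U_i$. Different bags are independent.

The average of $f$ over $\mathbb B(x,r)\cap\mathcal X$ lies in $[\Pi,\bar c]$ and is within $Lr$ of $f(x)$. Also $\widetilde R_i^b(x)\le C(U_i^b)^{1/d}$ by (2). Hence
$$\big|v(x,\widetilde R_i^b(x))^{1/d}-f(x)^{-1/d}(U_i^b)^{1/d}\big|\le C(U_i^b)^{2/d}.$$
With $Y_b:=\sum_iw_i^b((U_i^b)^{1/d}-\gamma_i)$, it follows that
$$\mathcal E(x)\le\frac C{GB}\Big|\sum_bY_b\Big|+\frac C{GB}\sum_{b,i}w_i^b(U_i^b)^{2/d}.\tag{7}$$

The indices $i\le k/(2K)$ carry weight at most $1/2$, so $G\ge ch$ by Lemma 9 and (6). The same lemma bounds the $L_p$ norm of the second term of (7) by $Cp^2h$. It also gives
$$\|Y_b\|_p\le\frac{Cph}{k}\sum_{i\le Kk}i^{-1/2}\le Cphk^{-1/2}.$$
Independent centered variables satisfy $\|\sum_bY_b\|_p^2\le(p-1)\sum_b\|Y_b\|_p^2$ for $p\ge2$ (Rio, 2009). The first term of (7) thus has norm at most $Cp^{3/2}(kB)^{-1/2}\le Cp^{3/2}h$. ∎

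### 5.2 Proofs Related to Section 4.2

Since $k$ may be bounded, we need to control $\overline R_i^b$ also for small $i$.

**Lemma 10.** *Always, $\overline R_i^b\le2\sqrt d\,(i/s)^{1/d}$. With probability at least $1-n^{-4}$, also $\overline R_i^b\ge c(i/s)^{1/d}$ for all $b$ and all $4\le i\le s$.*

**Proof of Lemma 10.** Fix $b$, drop it from the notation, and write the sample as $X_1,\dots,X_s$.

The upper bound is a standard packing argument. Consider the open balls with centers $X_j$ and radii $R_i(X_j)/2$. Suppose several share a point, and let $X_j$ be the center of the largest. All their centers are then at distance less than $R_i(X_j)$ from $X_j$, so there are fewer than $i$ of them. By (2), $\sum_j(R_i(X_j)/(2\sqrt d))^d\le i$. Jensen's inequality gives the claim.

For the lower bound, let $r=c_0(i/s)^{1/d}$, where $\bar cV_d(2c_0)^d=2^{-12}$. If $\overline R_i<r/2$, at least $s/2$ points have $R_i(X_j)<r$. Among them, choose a maximal family $(X_j)_{j\in J}$ with pairwise distances greater than $2r$. The balls $\mathbb B(X_j,r)$, $j\in J$, are disjoint and each contains at least $i$ points. Thus $|J|\le s/i\le s/4$.

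By maximality, there is an index set $J'$, disjoint from $J$ and of size at least $s/4$, whose points lie in $\bigcup_{j\in J}\mathbb B(X_j,2r)$. This union has $\mathrm P$-mass at most $2^{-12}$. For fixed $J,J'$ of these sizes, conditioning on $(X_j)_{j\in J}$ bounds the probability of this inclusion by $2^{-3s}$. There are at most $4^s$ pairs $(J,J')$. A union bound over them and over $i,b$ gives failure probability at most $n2^{-s}\le n^{-4}$. ∎

**Proof of Proposition 6.** We first derive the form of the minimizer, which is due to Anava and Levy (2016). Let $F_b(\theta):=\sum_i(\theta-\overline R_i^b)_+^2$, and let $\theta_b>0$ be the unique solution of $F_b(\theta_b)=kh^2$. Put $q_i:=(\theta_b-\overline R_i^b)_+$, so that $|q|=\sqrt{\ell/B}$. The objective in (3) is at least $|q||w|+\theta_b-\langle q,w\rangle\ge\theta_b$. Both inequalities are equalities exactly when $w$ is proportional to $q$. Therefore
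$$w_i^b=\frac{(\theta_b-\overline R_i^b)_+}{\sum_j(\theta_b-\overline R_j^b)_+}.\tag{8}$$

Work on the event of Lemma 10. We have $\overline R_i^b\le Ch$ for $i\le\lceil k\rceil$, so $F_b((C+1)h)\ge kh^2$ and $\theta_b\le(C+1)h$. The lower bound of the lemma then forces $w_i^b=0$ for $i>Kk$, if $K\ge4$ is large enough. Finally, the denominator in (8) is at least $F_b(\theta_b)/\theta_b$. Hence $w_i^b\le\theta_b^2/(kh^2)\le K/k$, after enlarging $K$. ∎

**Proof of Proposition 7.** *(i)* Let $p_j:=\nu([jt,(j+1)t))$. Then $\sum_jp_j^2\le Q_\nu(t)$, and
$$Q_\nu(\lambda t)\le\sum_{|j-l|\le\lceil\lambda\rceil}p_jp_l\le(2\lceil\lambda\rceil+1)\sum_jp_j^2\le5\lambda Q_\nu(t).$$
In particular, $1=Q_f(\bar c)\le5(\bar c/t)Q_f(t)$ for $t\le1$.

*(ii)* We have $\omega_h(t)\le4h\sum_{j\ge0}4^{-j}\mathbf 1\{t\le2^jh\}$. Integrating in both variables and using (i) bounds $\Phi_f(h)$. For each $x$,
$$\mu\{y\in\mathcal X:|f(y)-f(x)|\le2^jh\}^2\le Q_f(2^{j+1}h)\le10\cdot2^jQ_f(h).$$
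Summing over $j$ bounds $W(x)$.

*(iii)* The ratio $\omega_h(t)/h$ is at most one and tends to zero for every $t\ge0$. Apply dominated convergence. ∎

**Lemma 11.** *Let $R_i(x)$ be the $i$-th neighbor distance in an i.i.d. sample of size $s\le n$ from $\mathrm P$. With probability at least $1-n^{-5}$, for all $x\in\mathcal X$ and $i\le s$,*
$$\Big|\sqrt{s\,\mathrm P(\mathbb B(x,R_i(x)))}-\sqrt i\,\Big|\le C\sqrt{\log n}.$$

**Proof of Lemma 11.** Let $\mathrm P_s$ be the empirical measure. We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For a class of VC dimension $V$, with probability at least $1-\delta$, every set $A$ in the class satisfies
$$|\mathrm P(A)-\mathrm P_s(A)|\le2\sqrt{\big(\mathrm P(A)\vee\mathrm P_s(A)\big)\frac{V\log(2s+1)+\log(8/\delta)}s}.$$
For balls and $\delta=n^{-5}$, this gives $|\sqrt{s\mathrm P(A)}-\sqrt{s\mathrm P_s(A)}|\le C\sqrt{\log n}$. The ball $\mathbb B(x,R_i(x))$ contains at least $i$ points, and every smaller concentric ball contains fewer than $i$. Since $\mathrm P(\mathbb B(x,r))$ is continuous in $r$, the claim follows. ∎

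**Proof of Proposition 8.** Condition on $D^1,\dots,D^B$ and suppose the weights are $K$-regular. By Proposition 6, this excludes probability at most $n^{-4}$. Proposition 5 applies conditionally, since the samples $\widetilde D^b$ are independent of the weights. Put $Y(x):=(\mathcal E(x)/h)^3$.

*Step 1: reduction to a weighted integral.* As in Audibert and Tsybakov (2007), we compare each gap with pointwise errors. Suppose $\Delta:=f(x)-f(y)>0$ and $T(x)\ge T(y)$. Then
$$c\Delta\le f(y)^{-1/d}-f(x)^{-1/d}\le\mathcal E(x)+\mathcal E(y).$$
Consequently,
$$\Delta=\omega_h(\Delta)\max\{1,(\Delta/h)^3\}\le C\omega_h(\Delta)\big(1+Y(x)+Y(y)\big).$$
The scores $T$ and $S_n^\ell$ induce the same ranking, so (5) gives
$$\mathrm{Reg}_f(S_n^\ell)\le C\Phi_f(h)+C\int WY.\tag{9}$$
Since $\mathbb EY(x)\le C$ and the regret is at most one, the bound in expectation follows.

*Step 2: truncation.* Proposition 5 with $p=8\log n$ and Markov's inequality give $\Pr(Y(x)>M)\le n^{-8}$, where $M:=C(\log n)^6$. By Cauchy–Schwarz, $\mathbb E[Y(x)\mathbf 1\{Y(x)>M\}]\le Cn^{-4}$. Hence, with probability at least $1-Cn^{-4}$,
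$$\int WY\le\Phi_f(h)+\int W\cdot(Y\wedge M).\tag{10}$$

By Lemma 11 and (2), with probability at least $1-n^{-4}$,
$$\widetilde R_i^b(x)\le\rho:=C_1h(\log n)^{1/d}\quad\text{for all }x,\ b\text{ and }i\le Kk.$$
Define $T^\rho$ like $T$, with $\widetilde R_i^b(x)\wedge\rho$ in place of $\widetilde R_i^b(x)$. Put
$$Z_\pm(x):=M\wedge h^{-3}\big(T^\rho(x)-f(x)^{-1/d}\big)_\pm^3,$$
where the subscripts denote positive and negative parts. On the last event, $Z_++Z_-=Y\wedge M$. In particular, $\mathbb EZ_\pm(x)\le C+Mn^{-4}\le C$.

Extend these definitions to bags of arbitrary size by setting missing neighbor distances to infinity. Then $Z_\pm(x)$ depends only on points at distance less than $\rho$ from $x$. Adding a point to a bag cannot increase $Z_+$ and cannot decrease $Z_-$.

*Step 3: negative association.* Partition $\mathcal X$ into equal cubes $A$ with side in $[\rho,2\rho]$. Let $A^*$ be the union of $A$ and the cubes touching it. Color the cubes by their indices modulo $3$. Within each of the $3^d$ colors, the sets $A^*$ are disjoint.

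Fix a color and a sign, and let $H_A:=\int_AWZ_\pm$. By Proposition 7,
$$0\le H_A\le\overline H:=CM\rho^dhQ_f(h)^{1/2}.$$
Let $N_{b,A}$ be the number of points of $\widetilde D^b$ in $A^*$. Given these counts, the configurations are independent across $(b,A)$, and each consists of i.i.d. points from $\mathrm P(\cdot\mid A^*)$. Thus
$$\mathbb E\Big[\prod_Ae^{H_A/\overline H}\,\Big|\,N\Big]=\prod_Ag_A(N_{1,A},\dots,N_{B,A}).$$
The functions $g_A$ are positive. By Step 2, they are either all nondecreasing or all nonincreasing.

Multinomial vectors are negatively associated, and so are unions of independent such vectors. For negatively associated variables, a product of nonnegative functions of disjoint groups, all monotone in the same direction, has expectation at most the product of the expectations (Joag-Dev and Proschan, 1983). Using $e^u\le1+2u$ on $[0,1]$, we get
$$\mathbb E\exp\Big(\sum_AH_A/\overline H\Big)\le\prod_A\mathbb Ee^{H_A/\overline H}\le\exp\Big(2\sum_A\mathbb EH_A/\overline H\Big).$$
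Hence $\sum_AH_A\le2\sum_A\mathbb EH_A+4\overline H\log n$ with probability at least $1-n^{-4}$. Summing over colors and signs yields
$$\int W(Z_++Z_-)\le C\Phi_f(h)+Ch^{d+1}Q_f(h)^{1/2}(\log n)^8.$$
Combine this with (9) and (10). The total failure probability is at most $Cn^{-4}\le n^{-3}$. ∎

### 5.3 Proofs Related to the Convergence Rates of BRDAD

**Proof of Theorem 1.** Here $\ell=\log s$, so $k\ge\ell^{d/(d+2)}\log n$ and $k/\log n\to\infty$. Put
$$h_*:=a_fh,\qquad k_*:=sV_dh_*^d,\qquad u_i:=i/k_*.$$
Since $\Pi\le I_f\le1$, we have $h_*\asymp h$ and $k_*\asymp k$.

*Step 1: the good event and the uniform bound.* Suppose that the conclusions of Lemma 10 and Proposition 8 hold, and that Lemma 11 holds for all $2B$ samples. The weights are then $K$-regular. By Lemma 10, there is a constant $K'\ge K$ such that $K'k\ge2^dk_*$ and $\overline R_i^b>2I_fh_*$ for $i>K'k$.

Below, $o(1)$ terms involving $x$, $b$ or $i\le K'k$ are uniform in these variables. For $R=R_i^b(x)$ or $R=\widetilde R_i^b(x)$, Lemma 11 gives $\mathrm P(\mathbb B(x,R))=V_dh_*^d(u_i+o(1))$. By (2) and the Lipschitz condition,
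$$R\le C_2h,\qquad v(x,R)=\frac{V_dh_*^d}{f(x)}\big(u_i+o(1)\big).\tag{11}$$
Take $C_2\ge a_f\Pi^{-1/d}$, and let $\Lambda:=\{x\in\mathcal X:\operatorname{dist}(x,\partial\mathcal X)<C_2h\}$.

We also require that, in every $D^b$, the empirical means of $f^{-1/d}$ and $\mathbf 1_\Lambda$ are within $s^{-1/3}$ of their expectations. By Hoeffding's inequality, this fails with probability at most $4Be^{-cs^{1/3}}$. The intersection $\Omega_n$ of all these events has probability at least $1-n^{-2}$.

Outside $\Lambda$, we have $S_n^\ell=V_d^{1/d}R_n$. Pairs with both points outside $\Lambda$ thus contribute at most $\mathrm{Reg}_f(S_n^\ell)$ to (5). By Propositions 7 and 8, this is at most $Ch$, and it is $o(h)$ for fixed $f$. The other pairs contribute at most $C\mu(\Lambda)\le Ch$. This proves the uniform bound.

For the rest of the proof, fix $f$ and take any sequence of admissible $(n,B)$ with $n\to\infty$, together with any samples in $\Omega_n$. It suffices to show $\mathrm{Reg}_f(R_n)/h\to\mathfrak C_f$ along every such sequence, since this implies uniform convergence on $\Omega_n$.

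*Step 2: the limiting weights.* Outside $\Lambda$, (11) gives $R_i^b(x)=h_*f(x)^{-1/d}(u_i^{1/d}+o(1))$. The fraction of $D^b$ in $\Lambda$ tends to zero, and distances there are $O(h)$. Therefore
$$\overline R_i^b=I_fh_*\big(u_i^{1/d}+o(1)\big).$$
For $\tau\in(0,2]$, only indices $i\le K'k$ contribute to $F_b(\tau I_fh_*)$. A Riemann sum gives
$$F_b(\tau I_fh_*)=I_f^2h_*^2k_*\Big(\frac{2\tau^{d+2}}{(d+1)(d+2)}+o(1)\Big)=kh^2\big(\tau^{d+2}+o(1)\big),$$
where the last equality uses the definition of $a_f$. By monotonicity, $\theta_b=I_fh_*(1+o(1))$. Since $\int_0^1(1-u^{1/d})\,du=1/(d+1)$, formula (8) yields
$$k_*w_i^b=(d+1)(1-u_i^{1/d})_++o(1).\tag{12}$$

*Step 3: the limiting scores.* For fixed $y$ in the open cube, (11) and (12) give
$$\frac{R_n(y)}{h_*}\to f(y)^{-1/d}(d+1)\int_0^1(1-u^{1/d})u^{1/d}\,du=\frac d{d+2}f(y)^{-1/d}.\tag{13}$$

Now fix $t\ge0$ and a point $z$ in the relative interior of a face, with inward unit normal $\mathbf n$. Put $x_n:=z+th_*f(z)^{-1/d}\mathbf n$. Eventually $\mathbb B(x_n,C_2h)$ meets no other face. Rescale (11), and use $f(x_n)\to f(z)$ and the uniform continuity of $\varrho(\cdot,t)$ on bounded intervals. This gives
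$$\widetilde R_i^b(x_n)=h_*f(z)^{-1/d}\big(\varrho(u_i,t)+o(1)\big).$$
By (12) and the definition of $\kappa$,
$$\frac{R_n(x_n)}{h_*}\to\frac d{d+2}\big(\kappa(t)f(z)\big)^{-1/d}.\tag{14}$$

*Step 4: integration over the boundary layer.* By Step 1 and $\mu(\Lambda)^2=O(h^2)$, we have $(1-\Pi)\mathrm{Reg}_f(R_n)=J_1+J_2+o(h)$, where
$$J_1:=\int_\Lambda\!\int(f(x)-f(y))_+m_{R_n}(x,y)\,dy\,dx,\qquad J_2:=\int_\Lambda\!\int(f(y)-f(x))_+m_{R_n}(y,x)\,dy\,dx.$$
The layer $\Lambda$ is a union of $2d$ slabs whose overlaps have volume $O(h^2)$. In each slab, substitute $x=x_n(z,t)$. Then $dx=h_*f(z)^{-1/d}dt\,dz$, and $t$ runs from $0$ to $C_2f(z)^{1/d}/a_f\ge1$. This range does not depend on $n$, and the integrands are bounded.

Consider $J_1$. If $f(y)\ge f(z)$, the integrand tends to zero. If $f(y)<f(z)$, then $f(y)\ne\kappa(t)f(z)$ except for at most one $t$. For every other $t$, (13) and (14) show that the integrand tends to
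$$(f(z)-f(y))\,\mathbf 1\{\kappa(t)f(z)<f(y)\},$$
which vanishes for $t\ge1$. Dominated convergence gives $J_1/h\to(1-\Pi)\mathfrak C_f$.

Consider $J_2$. If $f(y)\le f(z)$, the first factor tends to zero. Otherwise $f(y)>\kappa(t)f(z)$, so eventually $R_n(y)<R_n(x_n)$ and the second factor is zero. Hence $J_2=o(h)$, and the limit follows.

*Step 5: positivity.* If $f=\min f$ on $\partial\mathcal X$, the indicator in $\mathfrak C_f$ vanishes. Otherwise $f(z)>\min f$ on a boundary set of positive measure. For such $z$ and every $t<1$, the set $\{y:\kappa(t)f(z)<f(y)<f(z)\}$ is relatively open, and it is nonempty by the intermediate value theorem. Thus $\mathfrak C_f>0$. ∎

### 5.4 Proofs Related to the Convergence Rates of BRVAD

**Proof of Theorem 2.** Apply Proposition 8 with $\ell=1$ and $h=\epsilon_n$. By Proposition 7, $\Phi_f(h)\le40hQ_f(h)$ and
$$\frac{h^{d+1}Q_f(h)^{1/2}(\log n)^8+n^{-4}}{hQ_f(h)}\le Ch^{d-1/2}(\log n)^8+Cn^{-4}h^{-2}\to0.$$
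This proves both bounds. The last assertion follows from the same display and Proposition 7(iii). ∎

**Proof of Theorem 3.** For $g\in\mathcal N_n(f)$, we have $Q_g(\epsilon_n)\le Q_f(3\epsilon_n)\le15Q_f(\epsilon_n)$. Theorem 2 therefore gives the upper bound. For the lower bound, we flatten $f$ on small cubes and apply Assouad's method to pairs of cubes.

*Step 1: flattening.* Fix $\vartheta\in(0,1)$ with $L/(1-\vartheta)<L'$. Let $\eta:=1/\lceil C_3/\epsilon_n\rceil$, where $C_3\ge1$ is chosen below. Partition $\mathcal X$ into cubes of side $\eta$ with centers $z_j$. The *core* of a cube is the concentric cube of side $\vartheta\eta$.

Let $\pi:[0,1]\to[0,1]$ fix the multiples of $\eta$, collapse the central part of length $\vartheta\eta$ in each grid interval to its midpoint, and interpolate linearly elsewhere. Apply $\pi$ to each coordinate and put $\tilde f:=f\circ\pi$. Then $\tilde f$ is $L/(1-\vartheta)$-Lipschitz and equals $f(z_j)$ on the $j$-th core. Also $\tilde f\ge\Pi$ and $\|\tilde f-f\|_\infty\le L\sqrt d\,\eta$.

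*Step 2: the alternatives.* Let $e_1$ be the first unit vector. Set $z_j^\pm:=z_j\pm(\vartheta\eta/4)e_1$, $a:=L\vartheta\eta/8$, and
$$\psi_j(x):=(2a-L|x-z_j^+|)_+-(2a-L|x-z_j^-|)_+.$$
This function is $L$-Lipschitz, has integral zero, is supported in the $j$-th core, and satisfies $|\psi_j|\le2a$. Moreover, $\pm\psi_j\ge a$ on $A_j^\pm:=\mathbb B(z_j^\pm,\vartheta\eta/8)$.

For a vector of signs $\sigma$, define
$$g_\sigma:=\Pi+2a+\zeta(\tilde f-\Pi)+\sum_j\sigma_j\psi_j,\qquad\zeta:=\frac{1-\Pi-2a}{\int\tilde f-\Pi}=1+O(\eta).$$
For large $n$, we have $0<\zeta\le2$, so $g_\sigma\ge\Pi$ and $\int g_\sigma=1$. Almost everywhere, its gradient has norm at most $L$ on the cores and at most $\zeta L/(1-\vartheta)\le L'$ elsewhere. Finally, $\|g_\sigma-f\|_\infty\le C\eta\le\epsilon_n$ if $C_3$ is large enough. Hence $g_\sigma\in\mathcal N_n(f)$.

Suppose $\sigma$ and $\sigma'$ differ in at most two coordinates. Since $n\eta^{d+2}\le1$,
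$$\mathrm{KL}(\mathrm P_\sigma^n,\mathrm P_{\sigma'}^n)\le\frac n\Pi\int(g_\sigma-g_{\sigma'})^2\le\frac{32na^2\eta^d}\Pi\le\frac{L^2}{2\Pi}.$$
The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) gives, for every statistic $\phi$ with values in $[0,1]$,
$$\mathbb E_\sigma\phi+\mathbb E_{\sigma'}(1-\phi)\ge\tfrac12e^{-\mathrm{KL}(\mathrm P_\sigma^n,\mathrm P_{\sigma'}^n)}\ge c.\tag{15}$$

*Step 3: pairs that cannot be ordered.* Call $(j,l)$ *close* if $|f(z_j)-f(z_l)|\le a/2$. The case $j=l$ is allowed. For a close pair and $(x,y)\in A_j^+\times A_l^-$, set
$$\mathcal L_\sigma(x,y):=(g_\sigma(x)-g_\sigma(y))_+m_{\hat r}(x,y)+(g_\sigma(y)-g_\sigma(x))_+m_{\hat r}(y,x).$$
If $\sigma_j=\sigma_l=1$, then $g_\sigma(x)-g_\sigma(y)\ge a$. Let $\sigma'$ be obtained by changing these coordinates to $-1$. Then $g_{\sigma'}(x)-g_{\sigma'}(y)\le-a$. Applying (15) with $\phi=m_{\hat r}(x,y)$ gives
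$$\mathbb E_\sigma\mathcal L_\sigma(x,y)+\mathbb E_{\sigma'}\mathcal L_{\sigma'}(x,y)\ge ca.$$
At least a quarter of the sign vectors have $\sigma_j=\sigma_l=1$, and the resulting pairs $\{\sigma,\sigma'\}$ are disjoint. So the average of $\mathbb E_\sigma\mathcal L_\sigma(x,y)$ over all $\sigma$ is at least $ca/4$.

The sets $A_j^+\times A_l^-$ and $A_l^-\times A_j^+$ are pairwise disjoint, and each has measure $c\eta^{2d}$. Let $\nu$ be the empirical distribution of the values $f(z_j)$. By (5),
$$\max_\sigma\mathbb E_\sigma\mathrm{Reg}_{g_\sigma}(\hat r)\ge ca\,\eta^{2d}\,\#\{\text{close pairs}\}=ca\,Q_\nu(a/2).$$
On the $j$-th cube, $f$ is within $L\sqrt d\,\eta/2$ of $f(z_j)$. Since $a\asymp\eta\asymp\epsilon_n$, Proposition 7(i) gives
$$Q_f(\epsilon_n)\le Q_\nu(\epsilon_n+L\sqrt d\,\eta)\le CQ_\nu(a/2).$$
This proves the lower bound. ∎

**Proof of Theorem 4.** We use the averaging argument from the proof of Marstrand's projection theorem (see Mattila, 1995, Chapter 9). Let $\xi$ be uniform on a ball centered at zero, with arbitrary fixed radius. Constants may now depend on this radius.

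For $x\ne y$, the variable $\langle\xi,x-y\rangle$ has density at most $C/|x-y|$. Therefore, for $0<t\le1/2$,
$$\mathbb E_\xi Q_{f_\xi}(t)\le\iint\min\Big\{1,\frac{Ct}{|x-y|}\Big\}\,dx\,dy\le\begin{cases}Ct,&d\ge2,\\Ct\log(1/t),&d=1.\end{cases}\tag{16}$$
Put $t_j:=\exp(-2^j)$ for $j\ge0$. By Proposition 7(i),
$$Q_{f_\xi}(t)/t\le5Q_{f_\xi}(t_j)/t_j\qquad\text{whenever }t\ge t_j.\tag{17}$$

If $d\ge2$, Fatou's lemma and (16) show that $\liminf_jQ_{f_\xi}(t_j)/t_j$ is almost surely finite. By (17), $Q_{f_\xi}(t)\le C_\xi t$ for all $t>0$.

If $d=1$, the series $\sum_{j\ge1}j^{-2}2^{-j}Q_{f_\xi}(t_j)/t_j$ has finite expectation, so its terms are almost surely bounded. Applying (17) with $t_j\le t<t_{j-1}$ gives, for small $t$,
$$Q_{f_\xi}(t)\le C_\xi\,t\log(1/t)\,(\log\log(1/t))^2.$$

The radius was arbitrary, so these bounds hold for almost every $\xi\in\mathbb R^d$. Theorem 2 gives the stated rates.

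Finally, a nonzero linear function is not constant on $\partial\mathcal X$. Hence $f_\xi$ is constant on $\partial\mathcal X$ for at most one $\xi$. For every other admissible $\xi$, Theorem 1 gives $\mathfrak C_{f_\xi}>0$. ∎

## 6 Conclusion

We have found the leading term of the AUC regret of BRDAD for every Lipschitz density. It has order $(\log n/n)^{1/(d+2)}$ and comes entirely from the boundary of the support. Replacing distances by volumes and removing the logarithm from the penalty gives an algorithm that attains the local minimax rate $\epsilon_nQ_f(\epsilon_n)$ at every density, and does so with polynomially smaller bags. For $d\ge2$, this rate is $n^{-2/(d+2)}$ for almost every density. Our results concern fixed dimension and a known support, and we have not tested the modification on data.
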